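# Relaxation times of the Gibbs sampler for normal inverse Gaussian Matérn fields under mesh refinement

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inference for multivariate type G Matérn fields relies on a Gibbs sampler that alternates between a finite element field and its mixing variances. We determine how its relaxation time scales when the mesh is refined with the data and parameters held fixed, for normal inverse Gaussian noise and Gaussian measurement errors. For the two constructions whose variances are shared across space, the relaxation time is of the order of the number $n$ of mesh nodes. For the two more flexible constructions, based on Lévy noise, it is bounded uniformly over all meshes, for any fixed skewness. For the most flexible construction with symmetric noise, it is at most $1+(8+4\|\mathbf r\|^2)e^{\|\mathbf r\|^2/2}$ for every operator and every set of observation sites, where $\mathbf r$ is the centred data vector in units of the measurement error. The factor $1/2$ in the exponent cannot be lowered in a bound this uniform. Under mild conditions on the meshes, the burn-in for the Lévy constructions is bounded when the chain starts from the prior, but is at least of order $\log n$ when it starts from the Gaussian model.

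**Key words:** Data augmentation; Matérn covariances; Non-Gaussian models; Poincaré inequalities; Spectral gap; Stochastic partial differential equations.

## 1 Introduction

Stochastic partial differential equations (SPDEs) driven by non-Gaussian noise give spatial models that combine Matérn covariances with skewness and heavy tails (Bolin, 2014; Wallin and Bolin, 2015). Bolin and Wallin (2020) extended these models to $p$-variate fields through four constructions of the noise, called types G₁ to G₄. In the first two, a random variance is shared by the whole domain. In the last two, the variance is a purely atomic random measure.

After a finite element (FE) discretisation with $n$ nodes, each model is a Gaussian Markov random field given the variances. Estimation and prediction use a Gibbs sampler that updates the field and the variances in turn. A main attraction of the approach is that its cost should grow with $n$ no faster than that of a Gaussian model. Sparsity ensures this for one iteration. We ask whether the number of iterations can also be kept fixed as the mesh is refined, and whether the answer depends on the construction.

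There is reason to doubt that it can. Gibbs samplers that alternate between a Gaussian process and its variance slow down under refinement, because the limiting path determines the variance (Roberts and Stramer, 2001; Agapiou et al., 2014). Types G₁ and G₂ are of this kind. Types G₃ and G₄ appear to have a similar defect. In the continuum, the noise and the variance measure have their atoms at the same points, so the sampler can never move or create an atom.

The closest earlier work is by Awadelkarim et al. (2026). They prove geometric ergodicity of the sampler for linear latent models with one generalised inverse Gaussian (GIG) variance per coordinate, and show that its Markov operator is trace-class for normal inverse Gaussian (NIG) noise. Like the results of Pal and Khare (2014) for shrinkage priors, these theorems concern a fixed dimension. Lee and Zhang (2024) give mixing bounds for the related Bayesian lasso sampler that are polynomial in the dimension. Dimension-independent spectral gaps are known for Metropolis–Hastings algorithms designed for function spaces (Hairer et al., 2014; Hosseini and Johndrow, 2023). We know of no such result for the sampler considered here.

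We answer the question for NIG noise, which is the noise used in the applications of Bolin and Wallin (2020). Up to mesh-independent constants, the relaxation time equals the number of noise coordinates that share one variance. This number is $np$, $n$, $p$ and $1$ for the four types. Thus the sampler is mesh-independent for exactly the two flexible constructions. The proof works with the logarithms of the variances, in which the determinant part of the negative log-likelihood is convex and increasing. The Poincaré inequality of the prior survives every perturbation with these two properties, and a Fisher information bound turns it into a spectral gap with no loss in dimension.

Section 2 puts the four constructions in a common form. Section 3 states the bounds and examines their sharpness, and Section 4 treats prediction and burn-in. Section 5 is a discussion. Appendix A studies the posterior of the log-variances, and Appendix B proves the stated results.

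## 2 The discretised models and their Gibbs sampler

### 2.1 The four constructions

Let $\varphi_1,\dots,\varphi_n$ be the piecewise linear basis functions of a mesh on a bounded polyhedral domain $\mathcal D$. Set $h_i=\int\varphi_i$, so that $\sum_ih_i=|\mathcal D|$. The field $\mathbf x(\mathbf s)$ is represented by weights $\mathbf w\in\mathbb R^{np}$. The discretised operator matrix of Bolin and Wallin (2020) is
$$
\mathbf K=(\mathbf D\otimes\mathbf I_n)\operatorname{diag}(\mathbf L_1,\dots,\mathbf L_p),\qquad \mathbf L_l=c_l\mathbf C(\mathbf C^{-1}\mathbf G+\kappa_l^2\mathbf I)^{\alpha_l/2}.
$$
Here $\mathbf D$ is an invertible dependence matrix, $\mathbf C$ and $\mathbf G$ are the mass and Neumann stiffness matrices, $c_l,\kappa_l>0$, and $\alpha_l/2\in\mathbb N$. Given the mixing variables $\mathbf v$, the entries of $\mathbf{Kw}$ are independent, and the data $\mathbf y\in\mathbb R^m$ are noisy observations of the field:
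$$
(\mathbf{Kw})_{il}\mid\mathbf v\sim\mathsf N\big(\mu_l(\tilde v_{il}-h_i),\,\tilde v_{il}\big),\qquad \mathbf y\mid\mathbf w\sim\mathsf N(\mathbf X\boldsymbol\beta+\mathbf{Aw},\,\boldsymbol\Sigma_e).
$$
The matrix $\mathbf A$ evaluates components of the field at the observation sites, $\boldsymbol\Sigma_e$ is positive definite, and $\boldsymbol\mu\in\mathbb R^p$ controls the skewness. The variances $\tilde v_{il}$ are given in Table 1.

Let $\xi_{il}=(\mathbf{Kw})_{il}+\mu_lh_i$ for types G₃ and G₄, and let $\xi_{il}$ be this quantity divided by $\sqrt{h_i}$ for types G₁ and G₂. Group the coordinates that share a mixing variable into blocks $\boldsymbol\xi_1,\dots,\boldsymbol\xi_J\in\mathbb R^k$, and set
$$
\mathbf r=\boldsymbol\Sigma_e^{-1/2}\{\mathbf y-\mathbf X\boldsymbol\beta+\mathbf{AK}^{-1}(\boldsymbol\mu\otimes\mathbf h)\}.
$$
All four NIG models then take the form
$$
v_j\sim IG(\eta_j,\eta_j\lambda_j^2),\qquad \boldsymbol\xi_j\mid v_j\sim\mathsf N(v_j\mathbf b_j,\,v_j\mathbf I_k),\qquad \mathbf r\mid\boldsymbol\xi\sim\mathsf N(\mathbf F\boldsymbol\xi,\,\mathbf I_m),\tag{1}
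$$
where the pairs $(v_j,\boldsymbol\xi_j)$ are a priori independent and $\mathbf F=[\mathbf F_1,\dots,\mathbf F_J]$. The inverse Gaussian law $IG(\eta,\eta\lambda^2)$, with $\eta,\lambda>0$, has mean $\lambda$ and density
$$
\lambda\sqrt{\eta/(2\pi)}\;v^{-3/2}\exp\{\eta\lambda-\eta(v+\lambda^2/v)/2\}.\tag{2}
$$

| Type | $\tilde v_{il}$ | $J$ | $k$ | $\lambda_j$ | $\eta_j$ | $\lVert\mathbf b_j\rVert^2$ |
|---|---|---|---|---|---|---|
| G₁ | $h_iv$ | $1$ | $np$ | $1$ | $\eta$ | $\lvert\mathcal D\rvert\,\lVert\boldsymbol\mu\rVert^2$ |
| G₂ | $h_iv_l$ | $p$ | $n$ | $1$ | $\eta_l$ | $\lvert\mathcal D\rvert\,\mu_l^2$ |
| G₃ | $v_i$ | $n$ | $p$ | $h_i$ | $\eta$ | $\lVert\boldsymbol\mu\rVert^2$ |
| G₄ | $v_{il}$ | $np$ | $1$ | $h_i$ | $\eta_l$ | $\mu_l^2$ |

*Table 1: The four constructions as instances of (1).*

The vector $\mathbf r$ does not depend on the mesh. Indeed, $\mathbf{G1}=\mathbf 0$ and $\mathbf{C1}=\mathbf h$ give $\mathbf L_l\mathbf 1=c_l\kappa_l^{\alpha_l}\mathbf h$. Hence $\mathbf K^{-1}(\boldsymbol\mu\otimes\mathbf h)$ represents the constant field with components $(\mathbf D^{-1}\boldsymbol\mu)_l/(c_l\kappa_l^{\alpha_l})$.

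### 2.2 The relaxation time

The sampler draws $\mathbf w$, or equivalently $\boldsymbol\xi$, from its Gaussian law given $\mathbf v$ and the data. It then draws the $v_j$ independently from the GIG densities
$$
\pi(v_j\mid\boldsymbol\xi)\propto v_j^{-(k+3)/2}\exp\Big\{-\frac{a_jv_j}2-\frac{\eta_j\lambda_j^2+\|\boldsymbol\xi_j\|^2}{2v_j}\Big\},\qquad a_j=\eta_j+\|\mathbf b_j\|^2.\tag{3}
$$

From now on, $\mathsf E$ and $\operatorname{Var}$ refer to the posterior of $(\mathbf v,\boldsymbol\xi)$, and $\mathsf E_0$ refers to the prior, with $\mathbf r$ held fixed. Let $\varrho$ be the maximal correlation between $\mathbf v$ and $\boldsymbol\xi$ under the posterior. The transition operator of the chain $\mathbf v^{(0)},\mathbf v^{(1)},\dots$ is self-adjoint and non-negative, and has norm $\varrho^2$ on centred square-integrable functions (Liu et al., 1994). The relaxation time, or inverse spectral gap, is therefore
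$$
\tau=\frac1{1-\varrho^2}=\sup_f\frac{\operatorname{Var}f(\boldsymbol\xi)}{\mathsf E\operatorname{Var}(f(\boldsymbol\xi)\mid\mathbf v)}=\sup_g\frac{\operatorname{Var}g(\mathbf v)}{\mathsf E\operatorname{Var}(g(\mathbf v)\mid\boldsymbol\xi)}.\tag{4}
$$
The suprema are over non-constant square-integrable functions, and are unchanged if restricted to bounded ones.

## 3 Relaxation times of the four constructions

### 3.1 Symmetric noise

Without skewness, the relaxation time can be bounded using only the block size and the size of the data.

**Theorem 1.** *In model (1), suppose that $\mathbf b_j=\mathbf 0$ for all $j$. Then, for every $J$, every matrix $\mathbf F$ and all $\eta_j,\lambda_j>0$,*
$$
\tau\le1+(8k+4\|\mathbf r\|^2)\,e^{\|\mathbf r\|^2/2}.
$$

No regularity of the mesh or the operator is required. This matters in the standard planar model with $\alpha_l=2$, where the entries of $\mathbf F$ approximate an unbounded Green function.

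**Remark 1.** The proof also applies to any GIG mixing laws with a common negative index $-c$, and so to Student's $t$ noise. For $0<\vartheta\le1$ with $\vartheta<c$, it gives
$$
\tau\le1+\frac{k/2+\|\mathbf r\|^2/4}{\vartheta(c-\vartheta)}\,e^{\|\mathbf r\|^2/2}.
$$

### 3.2 General skewness

With skewness, the data-fit term in the log-likelihood of $\mathbf v$ can be unbounded, and more of the model enters the constants. Define
$$
\delta=\min_j\frac{\eta_j}{a_j},\qquad \varepsilon_j=\lambda_j\sqrt{\eta_ja_j},\qquad M=\frac1\delta\Big\{1+\frac{\|\mathbf r\|^2}2+\sum_j(3\varepsilon_j+\varepsilon_j^2)\Big\}.
$$

**Theorem 2.** *In model (1), for every matrix $\mathbf F$,*
$$
\frac{k}{2m+4M}\le\tau\le300\,kMe^{2M}.
$$

By Table 1, neither $\delta$ nor $\sum_j\varepsilon_j$ depends on the mesh. Since $\sum_j\varepsilon_j^2\le(\sum_j\varepsilon_j)^2$, the number $M$ is bounded over all meshes. This gives the answer to our question.

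**Corollary 3.1.** *Fix the domain, the data and the parameters of a $p$-variate NIG Matérn-SPDE model. There are constants $0<c<C<\infty$ such that, on every mesh,*
$$
cn\le\tau\le Cn\quad\text{for types G}_1\text{ and G}_2,\qquad\qquad 1\le\tau\le C\quad\text{for types G}_3\text{ and G}_4.
$$

The following heuristic, which is not used in the proofs, explains why immobile atoms do no harm. By (3), one iteration multiplies a small atom of the variance measure by approximately $\chi_k^2/\chi_{k+1}^2$, a ratio of independent chi-squared variables. Its logarithm thus performs a random walk with negative drift. Every visible atom soon fades, and is replaced by one of the very many small atoms that happens to grow.

### 3.3 Sharpness of the symmetric bound

Both the coefficient of $k$ and the exponent in Theorem 1 are optimal. For the first statement, and again in Section 4, we use a condition on the sequence of meshes.

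**Assumption 3.2.** The domain, data and parameters are fixed, $n\to\infty$, and the numbers $nh_i$ stay bounded away from zero and infinity. The Gaussian FE field, obtained by setting $\tilde v_{il}=h_i$, has bounded variances at the observation sites.

The last condition gives a uniform bound on $\sum_j\lambda_j\|\mathbf F_j\|_{HS}^2$, where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. It holds whenever those variances converge to their continuum values.

**Proposition 3.3.** *For types G₃ and G₄ under Assumption 3.2,*
$$
\liminf_{n\to\infty}\tau\ge\tau_k:=\Big\{1-\frac{\Gamma(k/2+1/4)^2}{\Gamma(k/2)\,\Gamma(k/2+1/2)}\Big\}^{-1}.
$$
*Moreover, $\tau_k/(8k)\to1$ as $k\to\infty$.*

**Example 1.** Consider a symmetric bivariate model with $\mathbf r=\mathbf 0$, under Assumption 3.2. For all large $n$, Theorem 1 and Proposition 3.3 give $6.5\le\tau\le9$ for type G₄ and $13.7\le\tau\le17$ for type G₃.

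The exponential factor reflects a real obstacle. A large observation can be explained either as measurement error or as a jump of the noise, and the sampler may pass between these explanations only rarely.

**Proposition 3.4.** *In model (1), let $m=1$, $r\ge2$, $\mathbf b_j=\mathbf 0$, $\eta_j=\eta$ and $\mathbf F=\sigma\mathbf F^0$. Fix any $J$, $k$, $\lambda_1,\dots,\lambda_J$ and $\mathbf F^0\ne\mathbf 0$. Then, for a universal constant $c>0$,*
$$
\sup_{\eta,\sigma>0}\tau\ge c\,r^{-3}e^{r^2/2}.
$$

In the Matérn model, $\sigma$ rescales the marginal standard deviations of the field. The proposition therefore applies on every mesh.

## 4 Prediction and burn-in

In stationarity, an average of $g(\mathbf v^{(i)})$ over $T$ iterations has variance at most $(2\tau-1)\operatorname{Var}(g)/T$. The predictor of Bolin and Wallin (2020) is such an average, with $g(\mathbf v)=\mathsf E(x_l(\mathbf s_0)\mid\mathbf v)$. Its Monte Carlo variance is therefore at most $2\tau/T$ times the predictive variance. For types G₃ and G₄, a given relative accuracy is thus reached with a number of sparse Cholesky factorisations that does not grow with $n$.

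It remains to reach stationarity, and here the starting point matters. Let $\Delta_T$ be the total variation distance between the law of $\mathbf v^{(T)}$ and the posterior, and set
$$
\omega=\frac12\Big\{\|\mathbf r\|^2+\sum_j\lambda_j\big(\|\mathbf F_j\|_{HS}^2+\|\mathbf b_j\|^2\big)\Big\}.
$$
This quantity is bounded under Assumption 3.2.

**Proposition 4.1.** *Consider type G₃ or G₄ under Assumption 3.2, and let $T\ge1$.*

*(a) If $\mathbf v^{(0)}$ is drawn from the prior, then $\Delta_T\le(1+\omega)\tau/T$. In particular, $\Delta_T\to0$ as $T\to\infty$, uniformly in $n$.*

*(b) If $v_j^{(0)}=\lambda_j$ for all $j$, then $\Delta_T\ge1-CT/\log n$ for all large $n$, where $C$ depends on neither $n$ nor $T$.*

The start in (b) is the prior mean, and it makes the first draw of the field a draw from the Gaussian model's posterior. Although natural, it is far from equilibrium: it gives every variance the order $n^{-1}$, whereas a typical variance has order $n^{-2}$.

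## 5 Discussion

For NIG noise, the cost of Gibbs sampling scales with the mesh as for a Gaussian model in the two Lévy constructions, and carries an extra factor $n$ in the two simpler ones. That factor belongs to this particular sampler. Types G₁ and G₂ have at most $p$ mixing variables, which could instead be updated with the field integrated out.

Mesh independence does not hold for all type G Lévy noises. Take symmetric generalised Laplace noise with $k=1$ and no data, so that $v_j$ is gamma distributed with a shape parameter $s$ proportional to the cell size. Then $\operatorname{Var}(\log v_j)\ge s^{-2}$. For $s\le1/4$, Lemma A.3 with $c=1/2-s$ and $\vartheta=1/8$ gives $\operatorname{Var}(\log v_j\mid\boldsymbol\xi)\le64$. Hence $\tau\ge(8s)^{-2}$ by (4). This is consistent with the poor mixing of conjugate updates reported by Walder and Hanks (2020).

Our upper bounds describe refinement with fixed data. They are exponential in $\|\mathbf r\|^2$, so they do not give usable run lengths for large data sets. By Proposition 3.4, a substantially better bound must use more about the model or the data. Finding one for data generated from the model, with $m$ growing, remains open. We have also not proved an upper bound matching Proposition 4.1(b).

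## Appendix A: The posterior of the log-variances

We use the notation
$$
t_j=\log v_j,\qquad \partial_j=\partial/\partial t_j,\qquad u_j=a_jv_j,\qquad S=\sum_ju_j,\qquad \mathbf V=\operatorname{diag}(v_j\mathbf I_k).
$$
Given $\mathbf v$ and the data, $\boldsymbol\xi$ is Gaussian with precision $\mathbf Q=\mathbf V^{-1}+\mathbf F^\top\mathbf F$ and mean $\bar{\boldsymbol\xi}=\mathbf Q^{-1}(\mathbf b+\mathbf F^\top\mathbf r)$, where $\mathbf b$ stacks the $\mathbf b_j$. The vector $\mathbf z=\mathbf V^{-1/2}\boldsymbol\xi$ then has mean $\bar{\mathbf z}=\mathbf V^{-1/2}\bar{\boldsymbol\xi}$ and covariance
$$
\boldsymbol\Pi=(\mathbf I+\mathbf V^{1/2}\mathbf F^\top\mathbf F\mathbf V^{1/2})^{-1}\preceq\mathbf I.
$$
Put $\zeta_j=\|\bar{\mathbf z}_j\|^2$, $\boldsymbol\Sigma=\mathbf I_m+\mathbf{FVF}^\top$ and $\ell=\exp(-\|\mathbf r-\mathbf F\boldsymbol\xi\|^2/2)$. Gaussian integration gives $\mathsf E_0(\ell\mid\mathbf v)=e^{-\Phi-q}$, where
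$$
\Phi=\frac12\log\det\boldsymbol\Sigma,\qquad q=\frac12\min_{\boldsymbol\xi}\Big\{\|\mathbf r-\mathbf F\boldsymbol\xi\|^2+\sum_j\frac{\|\boldsymbol\xi_j-v_j\mathbf b_j\|^2}{v_j}\Big\}.
$$
The minimum is attained at $\bar{\boldsymbol\xi}$. The posterior density of $\mathbf t$ is proportional to $e^{-H}$, with
$$
H=H_0+q,\qquad H_0=\frac12\sum_j\big(t_j+\eta_je^{t_j}+\eta_j\lambda_j^2e^{-t_j}\big)+\Phi.
$$

The convexity in part (i) of the next lemma is familiar from statistical mechanics (Spencer and Zirnbauer, 2004; Brydges and Spencer, 2012).

**Lemma A.1.**

*(i) $\Phi$ is non-negative, convex in $\mathbf t$, and non-decreasing in each $t_j$.*

*(ii) We have $0\le 2q\le\|\mathbf r\|^2+\sum_j\|\mathbf b_j\|^2v_j\le\|\mathbf r\|^2+(1-\delta)S$.*

*(iii) We have $\sum_j\zeta_j\le(1-\delta)S+\|\mathbf r\|^2/2$. If $\mathbf b=\mathbf 0$, then $\sum_j\zeta_j\le\|\mathbf r\|^2/4$.*

*(iv) The derivatives of $H$ satisfy*
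$$
2\partial_jH=1+u_j-\varepsilon_j^2/u_j+2\partial_j\Phi-\zeta_j,\qquad 2\partial_jH+2\partial_j^2H\le1+m+2u_j.
$$

*Proof.* (i) Let $j(i)$ be the block containing coordinate $i$. Expansion in principal minors gives
$$
\det\boldsymbol\Sigma=\sum_I\det\big((\mathbf F^\top\mathbf F)_{II}\big)\exp\Big(\sum_{i\in I}t_{j(i)}\Big),
$$
where $I$ ranges over all sets of coordinates. The coefficients are non-negative, and the empty set contributes $1$. The logarithm of such a sum has the stated properties.

(ii) Take $\boldsymbol\xi=\mathbf 0$ in the minimum, and use $\|\mathbf b_j\|^2\le(1-\delta)a_j$.

(iii) Multiplying $\mathbf Q\bar{\boldsymbol\xi}=\mathbf b+\mathbf F^\top\mathbf r$ by $\bar{\boldsymbol\xi}^\top$ gives
$$
\sum_j\zeta_j=\mathbf b^\top\bar{\boldsymbol\xi}+\mathbf r^\top\mathbf F\bar{\boldsymbol\xi}-\|\mathbf F\bar{\boldsymbol\xi}\|^2\le\mathbf b^\top\bar{\boldsymbol\xi}+\|\mathbf r\|^2/4.
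$$
This is the claim for $\mathbf b=\mathbf 0$. In general, use $2\mathbf b^\top\bar{\boldsymbol\xi}\le\sum_j(\zeta_j+\|\mathbf b_j\|^2v_j)$.

(iv) The envelope theorem gives $2\partial_jq=\|\mathbf b_j\|^2v_j-\zeta_j$, which proves the identity. Let $\mathbf P_j=v_j\boldsymbol\Sigma^{-1/2}\mathbf F_j\mathbf F_j^\top\boldsymbol\Sigma^{-1/2}$, so that $\mathbf 0\preceq\mathbf P_j\preceq\mathbf I_m$. Then $2\partial_j\Phi=\operatorname{tr}\mathbf P_j$ and $2\partial_j^2\Phi=\operatorname{tr}(\mathbf P_j-\mathbf P_j^2)$. Differentiating $\bar{\boldsymbol\xi}$ gives $\partial_j\zeta_j=-\zeta_j+2\bar{\mathbf z}_j^\top\boldsymbol\Pi_{jj}\bar{\mathbf z}_j$, where $\boldsymbol\Pi_{jj}$ is the $j$th diagonal block. Therefore
$$
2\partial_jH+2\partial_j^2H=1+2u_j+\operatorname{tr}(2\mathbf P_j-\mathbf P_j^2)-2\bar{\mathbf z}_j^\top\boldsymbol\Pi_{jj}\bar{\mathbf z}_j\le1+2u_j+m.\qquad\square
$$

These formulas show that $\partial_jH$ and $\partial_j^2H$ grow at most exponentially in $\mathbf t$, whereas $e^{-H}$ decays doubly exponentially. This justifies the integrations by parts below. Also, $\log\det\boldsymbol\Sigma\le\operatorname{tr}(\mathbf{FVF}^\top)$, part (ii) and Jensen's inequality give
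$$
\mathsf E_0(\Phi+q)\le\omega,\qquad e^{-\omega}\le\mathsf E_0\ell\le1.\tag{5}
$$

For a smooth function $g$ of $\mathbf t$, define
$$
\mathcal E(g)=\sum_j\frac{(\partial_jg)^2}{k/2+\zeta_j}.
$$
Let $\mathcal G$ be the class of smooth $g$ for which both $g$ and $\mathcal E(g)$ are bounded. The next lemma rests on the Cramér–Rao inequality. A similar covariance step appears in two-scale proofs of functional inequalities (Grunewald et al., 2009).

**Lemma A.2.** *If $\operatorname{Var}g\le C\,\mathsf E\,\mathcal E(g)$ for all $g\in\mathcal G$, then $\tau\le1+C$.*

*Proof.* Let $f(\boldsymbol\xi)$ be bounded and put $g(\mathbf t)=\mathsf E(f\mid\mathbf v)$. The conditional laws of $\boldsymbol\xi$ form an exponential family with natural parameters $-e^{-t_j}/2$ and statistics $\|\boldsymbol\xi_j\|^2$. Hence $g$ is smooth and $\partial_jg=\frac12\operatorname{Cov}(f,\|\mathbf z_j\|^2\mid\mathbf v)$.

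For real numbers $\theta_j$, let $\boldsymbol\Theta=\operatorname{diag}(\theta_j\mathbf I_k)$. Since $\mathbf 0\preceq\boldsymbol\Pi\preceq\mathbf I$,
$$
\operatorname{Var}\big(\tfrac12\mathbf z^\top\boldsymbol\Theta\mathbf z\mid\mathbf v\big)=\tfrac12\operatorname{tr}(\boldsymbol{\Theta\Pi\Theta\Pi})+\bar{\mathbf z}^\top\boldsymbol{\Theta\Pi\Theta}\bar{\mathbf z}\le\sum_j\theta_j^2(k/2+\zeta_j).
$$
The Cauchy–Schwarz inequality now gives
$$
\Big(\sum_j\theta_j\partial_jg\Big)^2\le\operatorname{Var}(f\mid\mathbf v)\sum_j\theta_j^2(k/2+\zeta_j).
$$
Choosing $\theta_j=\partial_jg/(k/2+\zeta_j)$ yields $\mathcal E(g)\le\operatorname{Var}(f\mid\mathbf v)$. Thus $g\in\mathcal G$, and
$$
\operatorname{Var}f=\mathsf E\operatorname{Var}(f\mid\mathbf v)+\operatorname{Var}g\le(1+C)\,\mathsf E\operatorname{Var}(f\mid\mathbf v).
$$
The claim follows from (4). $\square$

The following Poincaré inequality comes from the intertwining method of Arnaudon et al. (2018), with weights $e^{\vartheta t_j}$. We give a direct proof.

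**Lemma A.3.** *Let $\nu$ be a probability measure on $\mathbb R^J$ with density proportional to $e^{-W}$, where*
$$
W(\mathbf t)=\sum_j(ct_j+\gamma_je^{-t_j})+\Psi(\mathbf t).
$$
*Suppose that $\gamma_j\ge0$ and that $\Psi$ is smooth, convex and non-decreasing in each coordinate. If $0<\vartheta\le1$ and $\vartheta<c$, then*
$$
\vartheta(c-\vartheta)\operatorname{Var}_\nu g\le\int\|\nabla g\|^2\,d\nu
$$
*for all smooth $g\in L^2(\nu)$.*

*Proof.* Let $\mathcal L=\Delta-\nabla W\cdot\nabla$. We use the integrated Bakry–Émery criterion (Bakry et al., 2014, Proposition 4.8.3). It states that if $\int(\mathcal Lf)^2d\nu\ge c_0\int\|\nabla f\|^2d\nu$ for all $f\in C_c^\infty$, then $\nu$ satisfies the Poincaré inequality with constant $1/c_0$.

For $\phi\in C_c^\infty$, expanding $\int(\partial_j\phi-\vartheta\phi)^2d\nu\ge0$ and integrating by parts gives
$$
\int(\partial_j\phi)^2d\nu\ge\int\phi^2(\vartheta\,\partial_jW-\vartheta^2)\,d\nu.
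$$
The assumptions give $\partial_jW\ge c-\gamma_je^{-t_j}$ and $\nabla^2W\succeq\operatorname{diag}(\gamma_je^{-t_j})$. Bochner's identity and the last display with $\phi=\partial_jf$ therefore give
$$
\begin{aligned}
\int(\mathcal Lf)^2d\nu&=\int\big(\|\nabla^2f\|_{HS}^2+\nabla f^\top\nabla^2W\,\nabla f\big)\,d\nu\\
&\ge\sum_j\int(\partial_jf)^2\big\{\vartheta(c-\vartheta)+(1-\vartheta)\gamma_je^{-t_j}\big\}\,d\nu.
\end{aligned}
$$
So the criterion holds with $c_0=\vartheta(c-\vartheta)$. $\square$

**Lemma A.4.** *For $g\in\mathcal G$ and $0<R\le\infty$, there is a constant $g_R$ such that*
$$
\mathsf E\big[(g-g_R)^2\,\mathbb I(S\le R)\big]\le16\,\sup_{S\le R}e^{q}\;\sup_{S\le R}\max_j(k/2+\zeta_j)\;\mathsf E\,\mathcal E(g).
$$

*Proof.* By Lemma A.1(i), Lemma A.3 applies to $W=H_0+(S/R)^N$ for every $N\in\mathbb N$, with $c=1/2$ and $\vartheta=1/4$. The Poincaré constant is at most $16$. By Lemma A.1(iii), $\|\nabla g\|^2$ is bounded by a multiple of $1+S$. Letting $N\to\infty$, dominated convergence gives
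$$
\int_{S\le R}(g-g_R)^2e^{-H_0}\,d\mathbf t\le16\int_{S\le R}\|\nabla g\|^2e^{-H_0}\,d\mathbf t,
$$
where $g_R$ is the mean of $g$ under the normalised measure $\mathbb I(S\le R)e^{-H_0}d\mathbf t$. On the left, use $e^{-H_0}\ge e^{-H}$. On the right, use $e^{-H_0}=e^qe^{-H}$ and $\|\nabla g\|^2\le\max_j(k/2+\zeta_j)\,\mathcal E(g)$. $\square$

## Appendix B: Proofs

**Proof of Theorem 1.** When $\mathbf b=\mathbf 0$, Lemma A.1 gives $q\le\|\mathbf r\|^2/2$ and $\zeta_j\le\|\mathbf r\|^2/4$. Apply Lemma A.4 with $R=\infty$, and then Lemma A.2. $\square$

**Proof of Theorem 2.** The upper bound combines a local Poincaré inequality with a drift estimate, as in Bakry et al. (2008). The task is to find a drift whose error terms remain summable over the blocks. Put $L=\delta M$, so that $M\ge L\ge1+\|\mathbf r\|^2/2$.

*Step 1: a drift inequality.* Define
$$
\chi_j=1-\exp\{-2(\sqrt{u_j}-\varepsilon_j)_+\}.
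$$
This is a Lipschitz function of $t_j$ with $0\le\chi_j\le\min(1,2\sqrt{u_j})$. We claim that, almost everywhere,
$$
\chi_j(1+u_j-\varepsilon_j^2/u_j)-2\partial_j\chi_j\ge u_j-3\varepsilon_j-\varepsilon_j^2.\tag{6}
$$
Write $x=\sqrt{u_j}$, $\varepsilon=\varepsilon_j$ and $s=x-\varepsilon$, and note that $2\partial_j=x\,d/dx$. If $s<0$, the left side of (6) is zero and the right side is negative. If $s>0$, the left side equals
$$
x^2+1-(1+x)^2e^{-2s}-\chi_j\varepsilon^2/x^2.
$$
Here $1+x\le(1+\varepsilon)(1+s)\le(1+\varepsilon)e^s$, and $\chi_j\varepsilon^2/x^2\le2s\varepsilon^2/(s+\varepsilon)^2\le\varepsilon/2$. This proves (6).

Sum (6) over $j$. Using $\partial_j\Phi\ge0$ and parts (iii) and (iv) of Lemma A.1, we obtain
$$
2\sum_j(\chi_j\partial_jH-\partial_j\chi_j)\ge S-\sum_j(3\varepsilon_j+\varepsilon_j^2)-\sum_j\zeta_j\ge\delta S-(L-1).
$$
For $g\in\mathcal G$, multiply by $g^2$ and integrate by parts to get
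$$
\mathsf E\big[g^2(\delta S-L+1)\big]\le4\,\mathsf E\Big[g\sum_j\chi_j\partial_jg\Big].\tag{7}
$$
In particular, $g=1$ gives
$$
\mathsf ES\le(L-1)/\delta\le M-1.\tag{8}
$$

*Step 2: the upper bound.* We have
$$
\sum_j\chi_j^2(k/2+\zeta_j)\le2kS+S+L\le3k(S+L).
$$
By the Cauchy–Schwarz and arithmetic-geometric mean inequalities,
$$
4\Big|g\sum_j\chi_j\partial_jg\Big|\le4|g|\sqrt{3k(S+L)\mathcal E(g)}\le\frac\delta2(S+L)g^2+\frac{24k}\delta\,\mathcal E(g).
$$
Since $\delta\le1$, inserting this in (7) gives $\mathsf E[g^2(\delta S-3L)]\le48k\delta^{-1}\mathsf E\,\mathcal E(g)$. Divide by $L$, and use $1/(\delta L)\le M$ and $S/M-3\ge1-4\,\mathbb I(S\le4M)$. The result is
$$
\mathsf Eg^2\le48kM\,\mathsf E\,\mathcal E(g)+4\,\mathsf E\big[g^2\,\mathbb I(S\le4M)\big].\tag{9}
$$
On $\{S\le4M\}$ we have $(1-\delta)S\le4M-4L$. Lemma A.1 then gives $q\le2M$ and $k/2+\zeta_j\le k/2+4M-3\le4kM$ on this set. Apply (9) to $g-g_{4M}$ and use Lemma A.4:
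$$
\operatorname{Var}g\le(48kM+256kMe^{2M})\,\mathsf E\,\mathcal E(g).
$$
Since $k,M\ge1$, Lemma A.2 yields $\tau\le300kMe^{2M}$.

*Step 3: the lower bound.* Fix any $j$. Integration by parts gives
$$
\mathsf E\,\partial_jH=0,\qquad \operatorname{Cov}(t_j,\partial_jH)=1,\qquad \mathsf E(\partial_jH)^2=\mathsf E\,\partial_j^2H.
$$
By Lemma A.1(iv) and (8), $2\,\mathsf E\,\partial_j^2H\le m+2M$. The Cauchy–Schwarz inequality therefore gives $\operatorname{Var}t_j\ge2/(m+2M)$.

By (3), Lemma A.3 applies to the law of $t_j$ given $\boldsymbol\xi$, with $c=(k+1)/2$ and $\vartheta=1/2$. Hence $\operatorname{Var}(t_j\mid\boldsymbol\xi)\le4/k$. Taking $g=t_j$ in (4) completes the proof. $\square$

**Proof of Proposition 3.3.** The sum $\sum_j\lambda_j\|\mathbf F_j\|_{HS}^2$ is bounded and $\sum_j\lambda_j\ge|\mathcal D|$. We can therefore choose a block $j=j(n)$ for which $\|\mathbf F_j\|_{HS}$ stays bounded. Let $\ell'$ be $\ell$ with $\boldsymbol\xi_j$ replaced by zero. Since $\ell$ is a $1$-Lipschitz function of $\mathbf F\boldsymbol\xi$,
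$$
\mathsf E_0|\ell-\ell'|\le\|\mathbf F_j\|_{HS}\big(\lambda_j\|\mathbf b_j\|+\sqrt{k\lambda_j}\big)\to0.
$$
Under the prior, $\ell'$ is independent of $(v_j,\boldsymbol\xi_j)$. Together with (5), this shows that the total variation distance between the prior and posterior laws of $(v_j,\boldsymbol\xi_j)$ tends to zero.

By (2) and Scheffé's lemma, under either law,
$$
\Big(\frac{v_j}{\eta_j\lambda_j^2},\,\frac{\boldsymbol\xi_j}{\sqrt{\eta_j}\,\lambda_j}\Big)\Rightarrow(U,\sqrt U\,\mathbf Z),
$$
where $1/U\sim\chi_1^2$ and $\mathbf Z\sim\mathsf N(\mathbf 0,\mathbf I_k)$ are independent. Maximal correlation is a supremum over bounded continuous test functions, so it is lower semicontinuous under weak convergence. Thus $\liminf\varrho$ is at least the maximal correlation of the limit pair.

Let $\mathbb E$ denote expectation for the limit pair. As $s\uparrow1/4$, the moment $\mathbb EU^{2s}$ is finite and tends to infinity, while $\mathbb EU^s$ stays bounded. Consequently
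$$
\operatorname{Corr}\big(U^s,\|\sqrt U\,\mathbf Z\|^{2s}\big)^2\to\frac{(\mathbb E\|\mathbf Z\|^{1/2})^2}{\mathbb E\|\mathbf Z\|}=\frac{\Gamma(k/2+1/4)^2}{\Gamma(k/2)\,\Gamma(k/2+1/2)}.
$$
This proves the first claim. The logarithm of the last ratio equals $-\psi'(x)/16$ for some $x\in(k/2,k/2+1/2)$, where $\psi'$ is the trigamma function. Since $\psi'(x)\sim1/x$, we get $\tau_k\sim8k$. $\square$

**Proof of Proposition 3.4.** Put $\gamma=e^{-r^2/2}$, $X=\mathbf F\boldsymbol\xi$ and $U=\sum_j\|\mathbf F_j\|^2v_j$, so that $X\mid\mathbf v\sim\mathsf N(0,U)$ under the prior. Let $\eta\to0$, with $\sigma$ determined by $\sigma\sqrt\eta\sum_j\lambda_j\|\mathbf F_j^0\|=\gamma$. Then
$$
\mathsf E_0e^{-sU}=\exp\Big\{\sum_j\lambda_j\Big(\eta-\sqrt{\eta^2+2s\eta\|\mathbf F_j\|^2}\Big)\Big\}\to e^{-\gamma\sqrt{2s}}.
$$
So the prior law of $(U,X)$ converges weakly to an absolutely continuous law. Under it, $U$ has density at most $\gamma u^{-3/2}$, and $X$ is Cauchy with scale $\gamma$.

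Let $f=\mathbb I(|X|>1/r)$ and $g=\mathbb I(U>r^{-2})$, and define
$$
A_0=\mathsf E_0[\ell(1-f)],\qquad A_1=\mathsf E_0[\ell f],\qquad A_2=\mathsf E_0[\ell(f-g)^2].
$$
Since $\mathsf E\operatorname{Var}(f\mid\mathbf v)\le\mathsf E(f-g)^2$, equation (4) gives
$$
\tau\ge\frac{A_0A_1}{(A_0+A_1)A_2}\ge\frac{\min(A_0,A_1)}{2A_2}.
$$
The three integrands are bounded and almost everywhere continuous functions of $(U,X)$. It thus suffices to estimate the $A_i$ under the limit law. Below, $c$ and $C$ are universal constants.

We have $\ell=\gamma e^{rX-X^2/2}$, which lies in $[\gamma e^{-2},\gamma e]$ when $|X|\le1/r$. This event has probability at least $1/2$, because $\gamma\le1/r$. Hence $A_0\ge c\gamma$. Restricting to $r\le X\le r+1$ gives $A_1\ge c\gamma r^{-2}$.

The event $\{f=0,g=1\}$ contributes at most $e\gamma\int_{r^{-2}}^\infty\gamma u^{-3/2}du=2e\gamma^2r$ to $A_2$. On $\{f=1,g=0\}$ we use $\ell\le\gamma r^2X^2e^{rX}$. For $U\le r^{-2}$, the conditional mean of $r^2X^2e^{rX}$ given $U$ is
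$$
(r^2U+r^4U^2)e^{r^2U/2}\le4r^2U.
$$
This event therefore contributes at most $4\gamma r^2\int_0^{r^{-2}}\gamma u^{-1/2}du=8\gamma^2r$. Altogether $A_2\le C\gamma^2r$, and so $\liminf_{\eta\to0}\tau\ge c/(\gamma r^3)$. $\square$

**Proof of Proposition 4.1.** (a) By (5), the density of the prior of $\mathbf v$ with respect to the posterior is at most $e^{\Phi+q}$. Set $s=T/\tau$, and split the prior according to whether $\Phi+q\le s$.

The part with $\Phi+q>s$ has mass at most $\omega/s$, by (5) and Markov's inequality. The other part has a density bounded by $e^s$ with integral at most one, so this density has $L^2$ norm at most $e^{s/2}$. After $T$ iterations, its centred part has norm at most $(1-1/\tau)^Te^{s/2}\le e^{-s/2}$. Hence
$$
\Delta_T\le\omega/s+\tfrac12e^{-s/2}\le(1+\omega)/s.
$$

(b) Let $\phi(v)$ be $0$ for $v\le n^{-7/4}$, be $1$ for $v\ge n^{-5/4}$, and be affine in $\log v$ in between. Put $\bar\phi(\mathbf v)=J^{-1}\sum_j\phi(v_j)$. For large $n$ we have $\bar\phi(\mathbf v^{(0)})=1$. By (2), the prior probability that $v_j>n^{-7/4}$ is $O(n^{-1/8})$, uniformly in $j$. By (5), it follows that $\mathsf E\bar\phi=O(n^{-1/8})$.

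We now bound the expected decrease of $\bar\phi$ in one iteration, from an arbitrary state $\mathbf v$ to the next state $\mathbf v'$. The matrix $\mathbf I-\boldsymbol\Pi$ has rank at most $m$ and eigenvalues in $[0,1]$, so its trace is at most $m$. Hence, for all but at most $2m$ blocks $j$, the first coordinate $z$ of $\mathbf z_j$ has conditional variance at least $1/2$. Fix such a block.

Given $\boldsymbol\xi$, the variable $u'=a_jv_j'$ has density proportional to $u^{-(k+3)/2}e^{-(u+B/u)/2}$, where $B=\varepsilon_j^2+u_j\|\mathbf z_j\|^2\ge u_jz^2$. This is an inverse Gaussian density with mean $\sqrt B$, reweighted by a decreasing function, so $\mathsf E(u'\mid\boldsymbol\xi)\le\sqrt B$. Integration by parts in $\log u$ gives
$$
\mathsf E(1/u'\mid\boldsymbol\xi)=\frac{k+1+\mathsf E(u'\mid\boldsymbol\xi)}B\le\frac{k+2}{\min(B,1)}.
$$
Let $\bar u=\min(u_j,1)$, so that $\min(B,1)\ge\bar u\min(z^2,1)$. By Jensen's inequality,
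$$
\mathsf E\{\log(1+\bar u/u')\mid\boldsymbol\xi\}\le\log(k+3)+2\log_+(1/|z|).
$$
The conditional density of $z$ given $\mathbf v$ is bounded by one, so the right side has conditional mean at most $\log(k+3)+4$.

For $n$ so large that $a_jn^{-5/4}\le1$, we have $\phi(v_j)=\phi(\bar u/a_j)$, and hence
$$
\phi(v_j)-\phi(v_j')\le\frac{2\log(1+\bar u/u')}{\log n}.
$$
The exceptional blocks lower $\bar\phi$ by at most $2m/J$. Thus one iteration lowers the expectation of $\bar\phi$ by at most $C/\log n$. Since $0\le\bar\phi\le1$,
$$
\Delta_T\ge1-CT/\log n-O(n^{-1/8}).
$$
Enlarging $C$ absorbs the last term. $\square$
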